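\documentclass[11pt]{article}
\usepackage{amssymb}
\usepackage{amsmath}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\numberwithin{equation}{section}

\begin{document}
\begin{center}
{\LARGE\bf The maximum of a second order autoregression:}\\[1ex]
{\LARGE\bf polynomial and periodic corrections}\\[1ex]
{\LARGE\bf to geometric decay}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}
\vspace{1cm}

\noindent
{\bf Abstract:}~~Let $M_n$ be the maximum of $n$ successive values of a stationary autoregression of order 2 with coefficients $r_1,r_2$. Under spectral assumptions on a Fredholm kernel, Withers and Nadarajah found $P(M_n\leq x)$ to be asymptotically geometric along even and along odd $n$. We ask what remains without such assumptions when the characteristic roots are not real. For any innovation density with a finite logarithmic moment, either $P(M_n\leq x)$ is eventually zero or
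\[
P(M_n\leq x)\sim B\,n^k\lambda^n c_n,
\]
where $B,\lambda>0$, $k\geq 0$ is an integer, and $\{c_n\}$ is positive and periodic.

Our main result is a converse. Fix any level $x$ and any coefficients with $r_1>0$, $r_1^2/4<-r_2<r_1^2$ and $-r_2\leq 1/16$. Then every $k$ and every positive periodic $\{c_n\}$ occur together, for some $B$ and $\lambda$ and some infinitely differentiable innovation density with compact, disconnected support. The proof embeds a finite directed graph in the process killed at $x$.

\medskip
\noindent
{\bf Keywords:}~~Autoregressive process; Jordan block; Maximum; Persistence probability.

\section{Introduction and summary}

The probability that an autoregression stays below a level for $n$ steps is often called a persistence probability. Baumgarten (2014) gave bounds for it at order 2, and Dembo {\it et al.} (2019) found its regimes of decay for Gaussian autoregressions of any order. Aurzada {\it et al.} (2021) proved decay of the form $\lambda^{n+o(n)}$ for several classes of coefficients. For order 1 with coefficient in $(0,1)$, Hinrichs {\it et al.} (2020) obtained the sharper form $B\lambda^n$ under moment and positivity conditions on the innovation density, and showed that heavy tails can spoil it. Vysotsky and Wachtel (2023) obtained the same form for innovations $\pm1$ and coefficient in $(0,2/3]$, with one exception. A factor $n$ appears when the coefficient is $1/2$ and the process has a fixed start at or beyond the edge of its stationary support. This is the closest earlier example to ours that we know. Polynomial factors are familiar for general reducible Markov chains (see Champagnat and Villemonais (2022)), as are periodic factors for periodic chains. We ask which of these factors a stationary autoregression with a single barrier can produce.

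Let $\{e_n\}$ be independent with common distribution function $F$ and $E\log(1+|e_0|)<\infty$. Let $\{X_n\}$ be the stationary solution of
\begin{equation}
X_n=r_1X_{n-1}+r_2X_{n-2}+e_n, \label{ar}
\end{equation}
where both roots of $z^2-r_1z-r_2$ lie in the open unit disc. Fix $x$ and put
\[
M_n=\max(X_1,\ldots,X_n),\qquad u_n=P(M_n\leq x).
\]
Withers and Nadarajah (2010) considered the range
\begin{equation}
r_1>0,\qquad r_1^2+r_2>0. \label{range}
\end{equation}
For twice differentiable $F$ they expressed $u_{2n}$ and $u_{2n+1}$ as series of $n$th powers of the eigenvalues of a Fredholm kernel. Their Corollary 3.1 gives
\begin{equation}
u_{2n}\sim B\lambda_1^n,\qquad u_{2n+1}\sim B'\lambda_1^n. \label{wn}
\end{equation}
It assumes that the kernel has diagonal Jordan form and that one eigenvalue, possibly multiple, dominates the rest. One might hope that these spectral assumptions can be dropped when $F$ is smooth and has light tails. We show that they cannot, and measure the failure exactly on part of the range (\ref{range}).

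We treat the case of non-real roots,
\begin{equation}
r_1^2+4r_2<0,\qquad r_2>-1. \label{cx}
\end{equation}
Section 2 shows by standard methods that if $F$ has a density, then either $u_n=0$ for all large $n$ or
\begin{equation}
u_n=B\,n^k\lambda^n\{c_n+O(1/n)\}, \label{form}
\end{equation}
where $B,\lambda>0$, $k\geq0$ is an integer, and $\{c_n\}$ is positive and periodic. The form (\ref{wn}) is the case $k=0$, $c_{n+2}=c_n$.

Sections 3 and 4 prove the main result, Theorem 4.1. Suppose that (\ref{range}) and (\ref{cx}) hold and that
\begin{equation}
r_2\geq -1/16. \label{small}
\end{equation}
An example is $r_1=1/3$, $r_2=-1/16$. Then, for any $x$, {\it every} $k$ and {\it every} positive periodic $\{c_n\}$ arise in (\ref{form}) from some $C^\infty$ density of compact support. So for these coefficients nothing can be added to what (\ref{form}) says about $k$ and $\{c_n\}$. Under (\ref{range}), non-real roots are necessary for $k\geq1$.

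The constants $B$ and $\lambda$ are not prescribed. Our densities are finite mixtures of narrow bumps, and we make no claim about densities with connected support. We do not know whether (\ref{small}) can be removed.

In Section 3 the bumps encode the steps of a walk on a directed graph. While the walk obeys the graph, the process comes just short of $x$ at least every second step. A step that disobeys the graph starts a damped oscillation. This carries the process over $x$ unless further such steps keep occurring, and suitable mixture weights make those paths negligible. Section 4 chooses the graph and tunes the weights.

The following notation is used throughout. Put $r=r_1$ and $q=-r_2$. Under (\ref{cx}) the roots are $\rho e^{\pm i\theta}$, where $\rho=\sqrt q<1$, $0<\theta<\pi$ and $r=2\rho\cos\theta$. With $Y_n=x-X_n$ and $\xi_n=(1-r+q)x-e_n$,
\begin{equation}
Y_n=rY_{n-1}-qY_{n-2}+\xi_n=\sum_{j\geq0}g_j\xi_{n-j},\qquad
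g_j=\rho^j\,\frac{\sin(j+1)\theta}{\sin\theta}, \label{Y}
\end{equation}
and $u_n=P(Y_1,\ldots,Y_n\geq0)$. Note that $|g_j|\leq (j+1)\rho^j$ and $g_j=O(\rho^j)$. Iterating (\ref{Y}) gives, for $j\geq1$,
\begin{equation}
Y_n=\sum_{i<j}g_i\xi_{n-i}+g_jY_{n-j}-qg_{j-1}Y_{n-j-1}. \label{iter}
\end{equation}
We call $V_n=(Y_n,Y_{n-1})$ the {\it state}. We write $I(\cdot)$ for an indicator and $C$ for a finite constant that may change from line to line.

\section{The general form of the asymptotics}

We first record how the unforced recursion oscillates.

\begin{theorem}
Suppose that (\ref{cx}) holds. There are constants $C_0,\kappa_0>0$ and an integer $m\geq2$ with the following property. Let $\Delta_n=r\Delta_{n-1}-q\Delta_{n-2}$, $n\geq1$, be real, and put $\|\Delta\|=\max(|\Delta_0|,|\Delta_{-1}|)$. Then $|\Delta_n|\leq C_0\rho^n\|\Delta\|$ for all $n\geq0$, and
\begin{equation}
\Delta_n\leq-\kappa_0\|\Delta\| \label{neg}
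\end{equation}
for some $n\in[1,m]$. If (\ref{range}) also holds, then (\ref{neg}) holds at two consecutive times in $[1,m]$.
\end{theorem}

\noindent
{\bf Proof:}
We have $\Delta_n=A\rho^n\cos(n\theta+\varphi)$, where $A\geq0$ lies between two positive constant multiples of $\|\Delta\|$. Put $m=\lceil2\pi/\theta\rceil+1$. Every closed arc of length $\theta$ contains one of the angles $n\theta+\varphi$, $1\leq n<m$. The arc $[\pi-\theta/2,\pi+\theta/2]$ gives (\ref{neg}). Under (\ref{range}) we have $r>\rho$, so $\cos\theta>1/2$. If $n\theta+\varphi$ lies in the arc $[\pi-\theta,\pi]$, the cosine is then below $-1/2$ at both $n$ and $n+1$.
$\Box$

\medskip
The next proof uses (\ref{iter}) as in Baumgarten (2014). It also adapts the compactness argument given by Aurzada {\it et al.} (2021) for non-positive coefficients.

\begin{theorem}
Suppose that (\ref{cx}) holds, that $F$ has a density, and that $E\log(1+|e_0|)<\infty$. If $F((1-r_1-r_2)x)=0$, then $u_n=0$ for all large $n$. Otherwise (\ref{form}) holds with $B=1$, some $\lambda\in(0,1]$, some integer $k\geq0$ and some positive periodic $\{c_n\}$.
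\end{theorem}

\noindent
{\bf Proof:}
In the first case $\xi_n<0$ almost surely. Let $j$ be the least index with $g_j\leq0$. By (\ref{iter}), $Y_1,Y_2\geq0$ implies $Y_{j+2}<0$. So $u_{j+2}=0$.

In the second case the support of $\xi_0$ contains a point $s>0$. Choose $A$ with $P(|V_0|\leq A)>0$. Since $\sum g_i=1/(1-r+q)>0$, (\ref{iter}) gives the following for a small $\delta$ and a large $j$. If $|V_{-j}|\leq A$ and $|\xi_i-s|\leq\delta$ for $-j<i\leq n$, then $Y_1,\ldots,Y_n>0$. Hence $\liminf u_n^{1/n}>0$.

Let $\nu$ be the law of $V_0$, and put
\[
K\psi(v)=E[\psi(V_1)I(Y_1\geq0)\mid V_0=v].
\]
Since $\nu$ is invariant, $K$ is a positive contraction on $L^\infty(\nu)$. Also $u_n=\int K^n1\,d\nu$. So the spectral radius $\lambda$ of $K$ lies in $(0,1]$.

Let $\psi$ be Borel with $|\psi|\leq1$. Given $V_0=v$, the density of $(Y_1,Y_2-rY_1)$ is that of $(\xi_1,\xi_2)$ translated by a linear function of $v$. Now $K^m\psi(v)$ is the integral against this density of a function which is bounded by 1 and does not depend on $v$. Translation is continuous in $L^1$, so the functions $K^m\psi$ are equicontinuous. By (\ref{neg}), $|K^m\psi(v)|\leq K^m1(v)\to0$ as $|v|\to\infty$. By the Arzel\`a--Ascoli theorem $K^m$ is compact. So every non-zero spectral value of $K$ is an isolated pole of the resolvent, of finite rank.

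We use the following result of Lotz (1968); see Schaefer (1974, Section V.4). Suppose the spectral radius $\lambda>0$ of a positive operator on a Banach lattice is a pole of the resolvent, and $\lambda\omega$ is in the spectrum with $|\omega|=1$. Then $\lambda\omega^j$ is in the spectrum for every integer $j$.

For $K$ there are finitely many such $\omega$, so they are roots of unity. Let $k+1$ be the largest order of a pole of modulus $\lambda$. The Jordan form gives
\[
K^n=n^k\lambda^n\{\Lambda_n+O(1/n)\}
\]
in norm, where the operators $\Lambda_n$ are non-zero and periodic in $n$. Each $\Lambda_n$ is a limit of positive operators, so it is positive and $\|\Lambda_n1\|=\|\Lambda_n\|>0$. Thus $c_n=\int\Lambda_n1\,d\nu>0$.
$\Box$

\medskip
If instead the roots are real and $r_1>0$, the moving average coefficients of (\ref{ar}) are non-negative. The events $\{X_i\leq x\}$ are then decreasing in the innovations, so they are positively correlated (Harris, 1960). As in Hinrichs {\it et al.} (2020), this gives $u_{n+n'}\geq u_nu_{n'}$. Hence $u_n\leq\lambda^n$ for $\lambda=\lim u_n^{1/n}$, and $k\geq1$ is impossible.

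\section{Embedding a directed graph}

From now on (\ref{range}), (\ref{cx}) and (\ref{small}) hold. Then $\rho\leq1/4$ and $\rho<r<2\rho$, so
\begin{equation}
4q<r<\tfrac12,\qquad g_1,g_2>0,\qquad \sum_{j\geq0}|g_j|\leq\tfrac{16}9,\qquad \sum_{j\geq3}|g_j|<\tfrac1{10}. \label{num}
\end{equation}

Fix $N\geq1$ and call $0,1,\ldots,N$ {\it marks}. A {\it letter} is a triple of marks of one of the following kinds, where $i,j\geq1$:
\[
\mbox{{\it vertex} }(0,j,0),\qquad \mbox{{\it edge} }(i,0,j),\qquad \mbox{{\it shift} }(i,0,0)\mbox{ or }(0,0,j).
\]
A pair of letters $(s,s')$ is {\it legal} if the last two marks of $s$ are the first two marks of $s'$. A sequence is legal if all its adjacent pairs are. Thus a walk on a directed graph with vertices $1,\ldots,N$ is a legal sequence of alternating vertex and edge letters. Shift letters will serve to change the parity of the time.

Fix a non-empty set $S$ of letters in which every letter has a legal predecessor. For a small $\eta>0$ put
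\[
y_0=0,\qquad y_j=1+\eta^j\ \ (j\geq1),\qquad \xi(j_1,j_2,j_3)=y_{j_3}-ry_{j_2}+qy_{j_1}.
\]
Our innovations are
\begin{equation}
\xi_n=\xi(s_n)+\sigma\zeta_n. \label{innov}
\end{equation}
Here $\sigma>0$ is small, each $s_n$ has a law $p$ on $S$, each $\zeta_n$ has a fixed $C^\infty$ density supported in $[1,2]$, and all these variables are independent. So $e_n$ has a $C^\infty$ density of compact support.

A {\it trajectory} is any choice of $s_n\in S$ and $\zeta_n\in[1,2]$ for all integers $n$, together with the sums $Y_n$ of (\ref{Y}). A time $n$ is a {\it break} if $(s_{n-1},s_n)$ is not legal. Put $\widehat Y_n=y_j$, where $j$ is the last mark of $s_n$. Put $R_n=\sigma\sum_j g_j\zeta_{n-j}$. By (\ref{num}),
\[
\sigma/2\leq R_n\leq4\sigma.
\]
The next two theorems concern trajectories and do not involve $p$.

\begin{theorem}
For every small enough $\eta$ there is an integer $L\geq1$ such that, for every small enough $\sigma$, all trajectories have the following properties.
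\begin{itemize}
\item[(a)] $|Y_n|\leq3$ for all $n$. If $s_{n-1}$ and $s_n$ are both vertex letters, then $Y_n<0$.
\item[(b)] If $(n-j,n]$ contains no break, then $|Y_n-\widehat Y_n-R_n|\leq2C_04^{-j}$. In particular $Y_n>0$ if $j\geq L'$, for an integer $L'\geq1$ depending on $\sigma$.
\item[(c)] If $t$ is a break and $(t,t+L]$ contains no break, then $Y_n<0$ for some $n\in[t-L,t+L]$.
\end{itemize}
\end{theorem}

\noindent
{\bf Proof:}
We split the process into layers. Write $y_j=\sum_{l=0}^N\eta^ly_j^l$, where $y^0_j=I(j\neq0)$ and $y^l_j=I(j=l)$ for $l\geq1$. Define $\xi^l(s)$ and $\widehat Y^l_n$ by using $y^l$ in place of $y$, and put $Y^l_n=\sum_jg_j\xi^l(s_{n-j})$. Then
\begin{equation}
Y_n=\sum_{l=0}^N\eta^lY^l_n+R_n,\qquad |Y^l_n|\leq\tfrac{16}9(1+q)<2. \label{layers}
\end{equation}
This gives $|Y_n|\leq3$ for small $\eta$ and $\sigma$. After two vertex letters, (\ref{iter}) with $j=2$ gives
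\[
Y^0_n\leq-r-r^2+2(r^2-q)+2rq\leq-r(1-r)\leq-r/2.
\]
So (a) holds for small $\eta$ and $\sigma$.

The {\it $l$-image} of a letter is obtained by replacing each mark $j$ by $y^l_j$. It is a triple of zeros and ones with no two adjacent ones. Call $n$ an {\it $l$-break} if the $l$-images of $s_{n-1},s_n$ do not form a legal pair. A time is a break if and only if it is an $l$-break for some $l$.

Fix $l$ and any time $t$, and let $(\beta_1,\beta_2,\beta_3)$ be the $l$-image of $s_t$. Put
\[
\Delta_{t-2}=Y^l_{t-2}-\beta_1,\qquad \Delta_{t-1}=Y^l_{t-1}-\beta_2,\qquad \Delta_n=Y^l_n-\widehat Y^l_n\ \ (n\geq t).
\]
By the definition of $\xi^l$, we have $\Delta_n=r\Delta_{n-1}-q\Delta_{n-2}$ for every $n\geq t$ such that $(t,n]$ contains no $l$-break. The two initial values have modulus at most 3. So by Theorem 2.1,
\begin{equation}
|Y^l_n-\widehat Y^l_n|\leq C_04^{-(n-t)}\quad\mbox{if $(t,n]$ contains no $l$-break.} \label{decay}
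\end{equation}
Summing over the layers gives the bound in (b). The rest of (b) follows from $\widehat Y_n+R_n\geq\sigma/2$.

Now let $t$ be an $l$-break, and let $(\alpha_1,\alpha_2,\alpha_3)$ be the $l$-image of $s_{t-1}$. The recursion for $Y^l_{t-1}$ gives
\[
\Delta_{t-1}-r\Delta_{t-2}=(\alpha_3-r\alpha_2)-(\beta_2-r\beta_1)+q(\alpha_1-Y^l_{t-3}).
\]
The pairs $(\alpha_2,\alpha_3)$ and $(\beta_1,\beta_2)$ are different members of $\{(0,0),(0,1),(1,0)\}$. So the first two brackets are different members of $\{0,1,-r\}$, and differ by at least $r$. The last term has modulus at most $3q<3r/4$. Hence $\max(|\Delta_{t-1}|,|\Delta_{t-2}|)\geq r/8$. Put $\kappa_1=\kappa_0r/8$. If $(t,t+m)$ contains no $l$-break, Theorem 2.1 gives
\begin{equation}
Y^l_n\leq\widehat Y^l_n-\kappa_1\quad\mbox{at two consecutive times in $[t,t+m)$.} \label{dip}
\end{equation}

To prove (c), choose an integer $G\geq1$ with $4^{-G}\leq\eta^2$, and put $L=NG+m$. Let $t$ be as in (c). Let $t_l$ be the last $l$-break at or before $t$, or $-\infty$ if there is none. Choose $l$ to maximize $t_l-lG$. Some $t_{l'}$ equals $t$, so
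\[
t-NG\leq t_l\leq t,\qquad t_{l'}\leq t_l-(l-l')G\ \mbox{ for }l'<l.
\]
The interval $(t_l,t_l+m)$ contains no $l$-break, so (\ref{dip}) applies with $t_l$ in place of $t$. It also contains no $0$-break, since $t_0\leq t_l$. Therefore the letters at the two consecutive times in (\ref{dip}) cannot both end in a non-zero mark. Let $n$ be one of these times for which $s_n$ ends in $0$. Then $\widehat Y^{l'}_n=0$ for all $l'$. Using (\ref{decay}) for $l'<l$ and (\ref{layers}) for $l'>l$, we obtain
\begin{align*}
Y_n&\leq-\kappa_1\eta^l+C_0\sum_{l'<l}\eta^{l'}\eta^{2(l-l')}+2\sum_{l'>l}\eta^{l'}+4\sigma\\
&\leq\eta^l\Big\{-\kappa_1+\frac{(C_0+2)\eta}{1-\eta}\Big\}+4\sigma.
\end{align*}
This is negative if $\eta$ is small and $\sigma<\kappa_1\eta^N/8$. Also $|n-t|\leq L$.
$\Box$

\medskip
Call a word $s_1\ldots s_n$ {\it erratic} if it is part of some trajectory with $Y_1,\ldots,Y_n\geq0$, and any $L$ consecutive times in $[2,n]$ include a break.

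\begin{corollary}
If $Y_1,\ldots,Y_n\geq0$ and $t\in[L+1,n]$ is a break, then the word $s_t\ldots s_n$ is erratic.
\end{corollary}

\noindent
{\bf Proof:}
Otherwise some $L$ consecutive times in $(t,n]$ contain no break. The last break $t'$ before them lies in $[L+1,n-L]$, and $(t',t'+L]$ contains no break. This contradicts Theorem 3.1(c).
$\Box$

\medskip
We next find a cost that is zero on the cycles of the graph but grows linearly on erratic words.

\begin{theorem}
If $\eta$ and then $\sigma$ are chosen small enough, there are a real function $w$ on $S$ and a constant $C$ such that
\begin{itemize}
\item[(a)] $w$ sums to zero around every legal cycle of vertex and edge letters;
\item[(b)] $\sum_{t=1}^nw(s_t)\geq n-C$ for every erratic word $s_1\ldots s_n$.
\end{itemize}
\end{theorem}

\noindent
{\bf Proof:}
Let $\mu(s)=1+q$ for vertex letters and $\mu(s)=r$ otherwise. Let $\chi(s)$ be $-1$, $1$ or $2$ for vertex, edge or shift letters respectively. We take $w$ to be a positive multiple of $\mu(s)\xi(s)+\Gamma\chi(s)$, where $\Gamma$ is chosen below.

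An edge letter $(i,0,j)$ and the vertex letter $(0,j,0)$ together contribute
\[
r(y_j+qy_i)-(1+q)ry_j=rq(y_i-y_j).
\]
This telescopes around a cycle, which gives (a).

Take an erratic word and a trajectory as in its definition. Let $J$ be the number of shift letters in the word plus the number of adjacent pairs of non-vertex letters. By Theorem 3.1(a), every vertex letter in positions $2,\ldots,n$ follows a non-vertex letter. Cancelling these pairs gives
\begin{equation}
\sum_{t=1}^n\chi(s_t)\geq J-1. \label{chi}
\end{equation}
Call $t\in[5,n-2]$ {\it regular} if $s_{t-4},\ldots,s_{t+2}$ alternate between vertex and edge letters. At most $7J+6$ times in $[1,n]$ are not regular. Call $t\in[1,n]$ a vertex time if $s_t$ is a vertex letter. Let $\Sigma$ be the sum of $Y_t$ over the vertex times.

By (\ref{Y}) and $|Y_t|\leq3$,
\[
\sum_{t=1}^n\mu(s_t)\xi_t=\sum_{t=1}^{n-2}Y_t\{\mu(s_t)-r\mu(s_{t+1})+q\mu(s_{t+2})\}+O(1).
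\]
At a regular time the factor in braces is $0$ if $s_t$ is an edge letter. It is $(1+q)^2-r^2\geq3/4$ if $s_t$ is a vertex letter. Removing the noise in (\ref{innov}), we get
\begin{equation}
\sum_{t=1}^n\mu(s_t)\xi(s_t)\geq\tfrac34\Sigma-3\sigma n-C(J+1). \label{parts}
\end{equation}

Let $t$ be a regular vertex time, with $s_{t-2}=(0,i',0)$, $s_{t-1}=(i,0,j)$ and $s_t=(0,j',0)$. Adding the recursions at $t,t-1,t-2$ with weights $1,r,q$ gives
\[
Y_t-(r^2-2q)Y_{t-2}+q^2Y_{t-4}=\xi_t+r\xi_{t-1}+q\xi_{t-2}.
\]
The right side is within $4\sigma$ of $r\{\eta^j-\eta^{j'}+q(\eta^i-\eta^{i'})\}$. If $t-1$ or $t$ is a break, then $(i,j)\neq(i',j')$, and this is a non-zero polynomial in $\eta$. There are finitely many such polynomials. So for a fixed small $\eta$ they all have modulus at least some $2\kappa_2>0$. Take $4\sigma\leq\kappa_2$. Since $Y_t,Y_{t-2},Y_{t-4}\geq0$, we then have
\begin{equation}
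Y_t+Y_{t-2}+Y_{t-4}\geq\kappa_2. \label{gain}
\end{equation}

The word has at least $n/L-2$ breaks. For all but $C(J+1)$ of these breaks $t'$, one of $t',t'+1$ is a regular vertex time. So (\ref{gain}) holds for at least $n/(2L)-C(J+1)$ regular vertex times, and $3\Sigma\geq\kappa_2n/(2L)-C(J+1)$. Neither $L$ nor $\kappa_2$ depends on $\sigma$, so we may take $\sigma\leq\kappa_2/(48L)$. Then (\ref{parts}) gives
\[
\sum_{t=1}^n\mu(s_t)\xi(s_t)\geq\frac{\kappa_2n}{16L}-\Gamma(J+1)
\]
for some constant $\Gamma>0$. Adding $\Gamma$ times (\ref{chi}) and multiplying by $16L/\kappa_2$ gives (b).
$\Box$

\medskip
Fix such $\eta$ and $\sigma$. We now reduce $u_n$ to powers of the matrix
\[
T(s,s')=p(s')\,I((s,s')\mbox{ is legal}),\qquad s,s'\in S.
\]
Some of the $p(s)$ may be zero. For a word $\omega$ let $p(\omega)$ be the product of the probabilities of its letters. Let ${\cal E}_j$ be the sum of $p(\omega)$ over the erratic words of length $j$. Let $\tau$ be the first break after time $L$, and put $n_0=L+L'$. Define a row vector $a$ by
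\[
a(s)=P(Y_1,\ldots,Y_{n_0}\geq0,\ \tau>n_0,\ s_{n_0}=s).
\]
The {\it ideal state} after $s=(j_1,j_2,j_3)$ is $(y_{j_3}+R_0,\ y_{j_2}+R_{-1})$. By Theorem 3.1(b), it is the value of $V_0$ when $\ldots,s_{-1},s_0$ is replaced by a legal sequence ending in $s$. Such a sequence exists by our assumption on $S$, and it has $Y_n>0$ for all $n\leq0$.

Define column vectors $b_j$ as follows. Put $b_0(s)=1$. For $j\geq1$, let $b_j(s)$ be the probability that $(s,s_1)$ is not legal and $Y_1,\ldots,Y_j\geq0$, when $V_0$ is the ideal state after $s$. By Corollary 3.1 and a shift of time,
\begin{equation}
b_j(s)=\sum_{\omega}\beta(s,\omega)p(\omega)\leq{\cal E}_j,\qquad j\geq1. \label{bj}
\end{equation}
The sum is over the erratic words of length $j$, and the numbers $\beta(s,\omega)\in[0,1]$ do not depend on $p$.

\begin{theorem}
(a) Suppose that $T$ has spectral radius $\lambda>0$ and that ${\cal E}_j=O((\lambda/4)^j)$. Then
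\[
u_n=\sum_{i+j=n-n_0}aT^ib_j+O((\lambda/2)^n).
\]
(b) As a function of $p$, the vector $a$ has an analytic extension to all complex $p$ with $\sum_s|p(s)|<4$. Also $a(s)>0$ if $s$ lies on a legal cycle of letters of positive probability.
\end{theorem}

\noindent
{\bf Proof:}
For a word $\omega$ of length $j\geq1$ put
\[
\phi_\omega(v)=P(Y_1,\ldots,Y_j\geq0\mid V_0=v,\ s_1\ldots s_j=\omega).
\]
Given the letters, the density of $(Y_1,Y_2-rY_1)$ is a translate of that of $(\sigma\zeta_1,\sigma\zeta_2)$, and $v$ enters the translation linearly. This density is smooth with compact support. So $\phi_\omega$ is Lipschitz, with a constant not depending on $\omega$.

Split the event $\{Y_1,\ldots,Y_n\geq0\}$ according to $\tau$. By Corollary 3.1, the part with $\tau\leq n_0$ has probability $O((\lambda/4)^n)$. For $t=n_0+i$, $i\geq0$, put
\[
{\cal A}_t(s)=\{Y_1,\ldots,Y_{n_0}\geq0,\ \tau>t,\ s_t=s\}.
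\]
Its probability is $(aT^i)(s)$. By Theorem 3.1(b) it implies $Y_1,\ldots,Y_t\geq0$. So the part with $\tau>n$ has probability $aT^{n-n_0}b_0$. For $n_0\leq t<n$, the part with $\tau=t+1$ has probability
\begin{equation}
\sum_s\sum_\omega p(\omega)\,E[I({\cal A}_t(s))\phi_\omega(V_t)], \label{exit}
\end{equation}
where $\omega$ runs over the words of length $j=n-t$ that cannot legally follow $s$ at their first letter.

Form $R'$ from $R$ by replacing the $\zeta_l$ with $l\leq n_0$ by independent copies. Let $V'$ be the ideal state after $s$, with $(R'_t,R'_{t-1})$ in place of $(R_0,R_{-1})$. Then $V'$ has the law of the ideal state and is independent of ${\cal A}_t(s)$. So replacing $V_t$ by $V'$ turns (\ref{exit}) into $aT^ib_j$.

On ${\cal A}_t(s)$ we have $|V_t-V'|\leq C4^{-i}$, by Theorem 3.1(b) and $g_j=O(4^{-j})$. On that event, Corollary 3.1 shows that both $\phi_\omega(V_t)$ and $\phi_\omega(V')$ vanish unless $\omega$ is erratic. So the replacement changes (\ref{exit}) by at most $C4^{-i}\|T^i\|{\cal E}_j$. Since $\|T^i\|\leq C(i+1)^{|S|}\lambda^i$, these errors sum to $O((\lambda/2)^n)$. This proves (a).

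For (b), note that $a(s)$ is a finite sum of terms $p(\omega)E\phi_\omega(V_0)$. Averaging $\phi_\omega(V_0)$ over the noise gives a function $\Phi(s_0,s_{-1},\ldots)$ which does not involve $p$. Obtain $\Phi_i$ from $\Phi$ by replacing all but its first $i$ arguments by a fixed letter. Then $\Phi_i\to\Phi$ uniformly and $|\Phi_i-\Phi_{i-1}|\leq C4^{-i}$. So
\[
E\Phi=\Phi_0+\sum_{i\geq1}E(\Phi_i-\Phi_{i-1})
\]
is a series of polynomials in $p$ whose $i$th term has modulus at most $C(\sum_s|p(s)|/4)^i$. This gives the extension. Finally, with positive probability $s_{1-L'},\ldots,s_{n_0}$ follow the given cycle and end at $s$. Then $Y_1,\ldots,Y_{n_0}>0$ by Theorem 3.1(b).
$\Box$

\section{Prescribing the power and the periodic factor}

The power $n^k$ will come from $k+1$ cycles of equal weight, visited in succession. The periodic factor is harder to control, because it involves the vectors $a$ and $b_j$, which we cannot compute. We shall show that their combined effect concentrates on one residue class of $n$.

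\begin{theorem}
Suppose that $r_1>0$, $r_1^2/4<-r_2<r_1^2$ and $-r_2\leq1/16$. Let $x$ be real, let $k\geq0$ be an integer, and let $\{c_n\}$ be a positive periodic sequence. Then there are a $C^\infty$ innovation density of compact support and constants $B>0$, $0<\lambda<1$, such that the stationary process (\ref{ar}) satisfies
\[
P(M_n\leq x)=B\,n^k\lambda^n\{c_n+O(1/n)\}.
\]
\end{theorem}

\noindent
{\bf Proof:}
Let $d\geq2$ be an even period of $\{c_n\}$. We regard $c$ as a vector indexed by the residues modulo $d$, and write $*$ for cyclic convolution.

\medskip\noindent
{\it The graph.}
Split the non-zero marks into blocks numbered $0,\ldots,k+1$, each consisting of $d/2$ cyclically ordered marks. The vertex letters of block $l$ and the edge letters joining successive marks form a legal cycle ${\cal C}_l$ of length $d$. Choose a mark $o_l$ in block $l$ and call $(0,o_l,0)$ the $l$th {\it base}. Let $S$ consist of
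\begin{itemize}
\item the letters of ${\cal C}_0,\ldots,{\cal C}_{k+1}$;
\item the letters $(o_l,0,o_{l+1})$ for $1\leq l\leq k$, and the letter $(o_0,0,0)$;
\item the $d$ {\it bridges} $(o_0,0,j)$ and $(0,0,j)$, for $j$ in block 1.
\end{itemize}
Every letter has a legal predecessor, and the ${\cal C}_l$ are the only simple legal cycles.

Consider the legal paths from base 0 to base 1 that meet no base in between. There is one through each bridge. If $o_1$ is $i$ places after $j$ in block 1, the path through $(o_0,0,j)$ has $2i+2$ steps and the path through $(0,0,j)$ has $2i+3$. So the lengths are $2,3,\ldots,d+1$, one in each residue class.

\medskip\noindent
{\it The weights.}
Fix $\eta$, $\sigma$ and $w$ as in Section 3. Round $(d+1)w$ up to integers. The sum over each ${\cal C}_l$ then lies in $[0,d)$. Change one value on each cycle to make that sum 1. This gives an integer function $W\geq(d+1)w-d$ on $S$. So, for a constant $C_1$,
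\begin{equation}
\sum_{s\in{\cal C}_l}W(s)=1,\qquad \sum_{t=1}^jW(s_t)\geq j-C_1\ \mbox{ for erratic }s_1\ldots s_j. \label{W}
\end{equation}

We use parameters $\epsilon\in(0,1)$, $\delta\in[0,1)$ and a positive vector $\gamma$ indexed by the residues modulo $d$. Put
\[
p(s)=\vartheta(s)\epsilon^{W(s)}/Z,\qquad Z=\sum_{s\in S}\vartheta(s)\epsilon^{W(s)},\qquad \lambda=\epsilon^{1/d}/Z.
\]
Here $\vartheta=1$, with two exceptions. On one letter of ${\cal C}_0$ we take $\vartheta=1-\delta^2$. On the bridge belonging to the path of length $i$ we take $\vartheta=\delta\gamma_i\epsilon^{i/d-W_i}$, where $W_i$ is the sum of $W$ over the $i$ letters of that path after base 0. The path then has probability $\delta\gamma_i\lambda^i$. The cycle ${\cal C}_0$ has probability $(1-\delta^2)\lambda^d$, and each other cycle has probability $\lambda^d$. So $\lambda<1$, and $\lambda$ is the spectral radius of $T$.

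We require $|S|\epsilon^{1/2}\leq1/4$, and we take $\delta$ so small that $\vartheta\leq1$. By (\ref{W}),
\begin{equation}
{\cal E}_j\leq|S|^j\epsilon^{j-C_1}Z^{-j}\leq\epsilon^{-C_1}(\lambda/4)^j. \label{Ej}
\end{equation}
So Theorem 3.3 applies.

\medskip\noindent
{\it The leading term.}
Put $b(z)=\sum_jb_jz^j$. By Theorem 3.3(a), $U(z)=\sum_nu_nz^n$ differs from $z^{n_0}\sum_{i\geq0}a(zT)^ib(z)$ by a function analytic in $|z|<2/\lambda$. This last series is a sum over legal paths. We cut each path at its visits to the bases, noting that a path which avoids the bases has bounded length.

Let $A_l(z)$ be the total weight, including the factor $z^{n_0}a$, of the initial pieces that first meet a base at base $l$. Let $D_l(z)$ be the total weight, including the factor $b(z)$, of the final pieces that start at base $l$ and meet no further base. Let $Q_l(z)$ be the total weight of the pieces that go from base $l$ to base $l+1$. All three have non-negative coefficients. The functions $A_l$ and $Q_l$ are polynomials, $D_l$ is analytic in $|z|<4/\lambda$, and
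\[
Q_0(z)=\delta\sum_{i=2}^{d+1}\gamma_i(\lambda z)^i.
\]
Up to a function analytic in $|z|<2/\lambda$,
\[
U(z)=\sum_{0\leq l\leq l'\leq k+1}A_l(z)D_{l'}(z)\prod_{i=l}^{l'-1}Q_i(z)\prod_{i=l}^{l'}\frac1{1-p({\cal C}_i)z^d}.
\]

Let $\delta>0$. The only possible poles in $|z|\leq1/\lambda$ are the roots of $(\lambda z)^d=1$. At these points $1-p({\cal C}_0)z^d=\delta^2$. Only the terms with $l\leq1$ and $l'=k+1$ can have poles there of order $k+1$. Put $\Pi=Q_1\cdots Q_kD_{k+1}$. Then, in a disc of radius greater than $1/\lambda$,
\[
U(z)-\frac{\{A_1(z)+\delta^{-2}A_0(z)Q_0(z)\}\Pi(z)}{\{1-(\lambda z)^d\}^{k+1}}
\]
is analytic apart from poles of order at most $k$ at those points.

For a power series $H(z)=\sum H_iz^i$, define the vector $[H]$ by
\[
[H]_n=\sum_{i\equiv n\ ({\rm mod}\ d)}H_i\lambda^{-i}.
\]
This operation turns products into cyclic convolutions, and $[Q_0]=\delta\gamma$. Extracting coefficients gives
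\begin{equation}
u_n=\frac{n^k\lambda^n}{k!\,d^k\delta}\{\Psi(\delta,\gamma)_n+O(1/n)\},\qquad
\Psi(\delta,\gamma)=\delta[A_1\Pi]+[A_0\Pi]*\gamma. \label{lead}
\end{equation}
For fixed $\epsilon$, the function $\Psi$ is continuous in $(\delta,\gamma)$, up to and including $\delta=0$. This follows from Theorem 3.3(b), from (\ref{bj}), and from the uniform bound (\ref{Ej}). At $\delta=0$ the bridges have probability zero and $p$ does not depend on $\gamma$. Hence
\[
\Psi(0,\gamma)=h*\gamma,\qquad h=[A_0\Pi]_{\delta=0},
\]
where $h$ depends only on $\epsilon$. Also $h\geq0$. Moreover $h\neq0$, since $a$ is positive at base 0 and $b_0=1$.

\medskip\noindent
{\it One entry of $h$ dominates as $\epsilon\to0$.}
Keep $\delta=0$ and let $\epsilon$ be complex and near 0. Then $Z$ is a sum of integer powers of $\epsilon$. So each $p(s)$ is analytic at $\epsilon=0$, and $\sum_s|p(s)|\to1$ as $\epsilon\to0$. By Theorem 3.3(b), $a$ is analytic at $\epsilon=0$. By (\ref{bj}) and (\ref{W}), each $b_j$ is analytic there too, and
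\begin{equation}
|b_j(s)|\leq|\epsilon|^{-C_1}(|\lambda|/4)^j,\qquad |\lambda|=|\epsilon|^{1/d}/|Z|. \label{bc}
\end{equation}
For $0\leq n<d$ and real $\epsilon>0$ we have
\begin{equation}
\epsilon^{n/d}h_n=\sum_{i\geq0}(A_0\Pi)_{n+id}\,Z^{n+id}\,\epsilon^{-i}. \label{mero}
\end{equation}
The function $A_0\Pi$ is a linear combination of the entries of $b(z)$. Its coefficients are polynomials in $z$, of fixed degree, that are analytic at $\epsilon=0$. So by (\ref{bc}) the right side of (\ref{mero}) converges locally uniformly in a punctured disc about 0, and is bounded there by a negative power of $|\epsilon|$. It is therefore meromorphic at 0.

Thus either $h_n$ vanishes for all small $\epsilon$, or $h_n$ is asymptotic to a positive multiple of $\epsilon^{j_n-n/d}$ for an integer $j_n$. These exponents are distinct, because they differ modulo 1. Let $n^*$ be the index with the least exponent. Then
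\begin{equation}
h_n/h_{n^*}\to I(n=n^*)\quad\mbox{as }\epsilon\downarrow0. \label{delta}
\end{equation}

\medskip\noindent
{\it The choice of parameters.}
By (\ref{delta}), $h$ has a convolution inverse $h^{-1}$ for small $\epsilon$. The vector $\gamma^*=h^{-1}*c$ satisfies $h_{n^*}\gamma^*_i\to c_{i+n^*}>0$. Fix $\epsilon$ so small that all entries of $\gamma^*$ are positive. Take a closed ball about $\gamma^*$ that consists of positive vectors. On this ball the continuous map
\[
\gamma\mapsto\gamma-h^{-1}*\{\Psi(\delta,\gamma)-c\}
\]
converges uniformly to the constant $\gamma^*$ as $\delta\to0$. So for a small $\delta>0$ it maps the ball into itself, and by Brouwer's theorem it has a fixed point. At that point $\Psi(\delta,\gamma)=c$. Now (\ref{lead}) gives the result, with $B=1/(k!\,d^k\delta)$.
$\Box$

\medskip
In particular (\ref{wn}) fails for these densities whenever $k\geq1$ or $\{c_n\}$ does not have period 2. We end with two further consequences.

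\begin{corollary}
Let $r_1,r_2,x$ be as in Theorem 4.1. Each of the following holds for some $C^\infty$ innovation density of compact support.
\begin{itemize}
\item[(a)] There are no complex numbers $\beta_j$ and $\lambda_j\to0$ such that, for all large $n$, the series $\sum_j\beta_j\lambda_j^n$ converges absolutely to $u_{2n}$.
\item[(b)] The conditional laws of $(X_n,X_{n-1})$ given $M_n\leq x$ have at least $d$ weak limit points, where $d$ is any integer given in advance.
\end{itemize}
\end{corollary}

\noindent
{\bf Proof:}
For (a), take $k=1$ and $c_n=1$. A representation valid for $n\geq n_1$ would give
\[
\sum_{n\geq n_1}u_{2n}z^n=\sum_j\frac{\beta_j(\lambda_jz)^{n_1}}{1-\lambda_jz}.
\]
The right side is meromorphic in the plane with only simple poles. The left side is of order $(1-\lambda^2z)^{-2}$ as $z\uparrow\lambda^{-2}$, which is a contradiction.

For (b), choose $\{c_n\}$ so that $c_{n+1}/c_n$ takes at least $d$ values. Then $u_{n+1}/u_n$ has at least $d$ limit points. This ratio is the conditional mean of the bounded continuous function $F(x-r_1X_n-r_2X_{n-1})$ given $M_n\leq x$. The conditional laws are tight, since $X_n$ is bounded. So they too have at least $d$ limit points.
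$\Box$

\end{document}
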